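\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}
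\DeclareMathOperator{\dist}{dist}

\title{Learning spherical Gaussian mixtures without clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data is often modeled by Gaussian mixtures, and one would
like to fit them quickly from few samples. Acharya, Jafarpour, Orlitsky, and
Suresh proved that a mixture of $k$ spherical Gaussians in $d$ dimensions, with
arbitrary means and weights and an unknown common variance, can be properly
learned to $\ell_1$ distance $\epsilon$ from
$\cO\bigl(\frac{dk^9}{\epsilon^4}\log^2\frac d\delta\bigr)$ samples, in
polynomial time for fixed $k$. Most of their proof analyzes two clustering
procedures that precede a spectral step.

We give a short proof that uses no clustering. A least-squares identity shows
that the best-fit affine subspace of the raw data passes near the means,
however far apart they are. Random guessing in this subspace and the classical
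minimum-distance rule do the rest. The estimator meets the original time bound
and needs only $\cO\bigl(\frac{k^2}{\epsilon^4}(d+\log\frac k\delta)\bigr)$
samples.
\end{abstract}

\section{Introduction}

\subsection{Background}
Data that comes from several sources follows a mixture distribution. A basic
high-dimensional model is the spherical Gaussian mixture
\begin{equation}\label{eq:model}
\fv=\sum_{i=1}^k w_i\,N(\bmu_i,\sigma^2\II_d),
\end{equation}
whose weights, means, and variance are all unknown. When the means are well
separated, the components can be recovered by spectral
methods~\cite{VW,KSV}. \emph{Proper learning} needs no separation, since it
asks only for some $k$-component mixture that is close to $\fv$ as a
distribution~\cite{FSO}.

\subsection{Sample complexity}
Learning~\eqref{eq:model} to $\ell_1$ distance $\epsilon$ requires
$\Omega(dk/\epsilon^2)$ samples~\cite{AJOS}. With exponential time, this many
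suffice up to logarithmic factors~\cite{ABHLMP}. The difficulty is to keep the
number of samples nearly linear in $d$ and the time polynomial in $d$, with
neither depending on the distances between the means.

\subsection{Previous and new results}
Acharya, Jafarpour, Orlitsky, and Suresh were the first to achieve this. Their
main theorem~\cite[Theorem~8]{AJOS} gives an estimator for~\eqref{eq:model}
that takes
\begin{equation}\label{eq:oldn}
n\ge c\cdot\frac{dk^9}{\epsilon^4}\log^2\frac d\delta
\end{equation}
samples, runs in time
\begin{equation}\label{eq:oldt}
\cO\Bigl(n^2d\log n+d^2\Bigl(\frac{k^7}{\epsilon^3}\log\frac d\delta\Bigr)^{k^2}\Bigr),
\end{equation}
and with probability $\ge1-9\delta$ returns a $k$-component spherical mixture
within $\ell_1$ distance $1000\epsilon$ of $\fv$.

Later work improved these bounds for related problems. For known variance and
means in a ball of fixed radius, Doss, Wu, Yang, and Zhou~\cite{DWYZ} removed
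the logarithmic factors with a single spectral projection, and He and
Cheng~\cite{HC} reached the optimal $\cO_k(d/\epsilon^2)$ samples. For
unrestricted means, the time was made quasi-polynomial in $k$ in~\cite{DK20}
and polynomial in $k$ in~\cite{TH}, but those estimators are not proper. The
dimension reduction of~\cite{DKS} allows unrestricted means and,
like~\cite{AJOS}, clusters the data first.

We reprove the theorem of~\cite{AJOS} with a simpler estimator.
Theorem~\ref{thm:main} shows that
\[
\cO\Bigl(\frac{k^2}{\epsilon^4}\Bigl(d+\log\frac k\delta\Bigr)\Bigr)
\]
samples suffice, and Corollary~\ref{cor:old} recovers
\eqref{eq:oldn} and~\eqref{eq:oldt}. As in their theorem, the components share
one unknown variance. The means, the weights, $d$, and $k$ are unrestricted.

\subsection{The approach and technical contributions}
We keep the outline of~\cite{AJOS}: locate the means approximately in a
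low-dimensional space, list candidate mixtures, and select one. Each of the
three parts becomes simpler.

\textbf{The subspace.}
The analyses in~\cite{AJOS,DWYZ,HC} compare a sample second-moment matrix with
its expectation, and the error of this comparison grows with the distances
between the means. To limit those distances, \cite{AJOS} runs single-linkage
clustering followed by recursive spectral clustering. We make no such
comparison. We compare the least-squares cost of the fitted subspace with that
of a subspace through the true means. The means then enter only through their
distances to the fitted subspace, which are the quantities we want to bound.
This removes both clustering stages and the covariance estimates behind them.

The argument has several precedents. Vempala and Wang~\cite{VW} showed that the
best-fit subspace of the distribution itself contains the means. Closest to our
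argument, Kannan, Salmasian, and Vempala~\cite{KSV} compared subspace costs on a
sample from a general mixture. Their bound is also independent of the means,
but here it is of order $k\sigma^2$, and we need $\epsilon^2\sigma^2$. We gain
because spherical noise has almost the same energy in every direction. Cai and
Zhang~\cite{CZ} used this property to bound angles between singular subspaces
under a gap condition, which we do not have. Absorbing the cross term, as we
do, is a standard step in least-squares analysis.

\textbf{The candidates.}
In place of a variance estimate and grids over the clusters, we guess all
parameters at random, so the chance of success is a product of volume ratios.
Samples suggest the means and differences of samples suggest the scale, an idea
taken from the one-dimensional estimators of~\cite{AJOS,DaK}. As
in~\cite{AJOS}, lighter components are allowed larger errors.

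\textbf{The selection.}
Our list is short enough for the classical quadratic-time minimum-distance
rule, so the fast tournament of~\cite{AJOS} is not needed.

Besides the inequalities of Chernoff, Hoeffding, and Pinsker, the only
probabilistic result we import is the standard bound on the singular values of
a Gaussian matrix. Section~\ref{sec:prelim} sets up notation and the selection
rule. Section~\ref{sec:main} gives the estimator and its guarantees. Complete
proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $D(\pv,\qv)=\int|\pv-\qv|$ for the $\ell_1$ distance and
$\norm{\cdot}$ for the Euclidean norm. Logarithms are natural. We take
$0<\epsilon\le1$ and $0<\delta\le1/3$, as the main guarantees are otherwise
vacuous. Component $i$ is \emph{heavy} if $w_i\ge\epsilon/k$. The other
components have total weight at most $\epsilon$.

Time is counted in operations on real numbers, including elementary functions
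and uniform or Gaussian random draws. Diagonalizing a symmetric $d\times d$
matrix is charged $\cO(d^3)$; see also Remark~\ref{rem:approx}.

\subsection{Selection from a pool of distributions}
We use the minimum-distance rule of Yatracos~\cite{Yat,DL}, in the
quadratic-time form of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS}. The short
proof is included for completeness.

\begin{Lemma}[Appendix~\ref{app:select}]\label{lem:select}
Let $\cF$ be a list of $M$ densities, each of which can be evaluated and
sampled in time $T$. Given $\ell=\lceil\epsilon^{-2}\log(2M/\delta)\rceil$
independent samples from $\fv$, one can find in time $\cO(M^2\ell T)$ a density
$\hat\fv\in\cF$ such that, with probability $\ge1-\delta$,
\[
D(\fv,\hat\fv)\le3\min_{\qv\in\cF}D(\fv,\qv)+8\epsilon .
\]
\end{Lemma}

\section{Mixtures in $d$ dimensions}\label{sec:main}

\subsection{Description of \textsc{Fit and guess}}
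The $k$ means lie in an affine subspace of dimension $r=\min(k-1,d)$, which we
estimate by least squares. The following informal example, not used in the
proofs, suggests why distant means do no harm.

\begin{Example}
Take $m$ samples from two equally likely components with $\sigma=1$ and means
$\pm R\uv$, where $\uv$ is a unit vector and $R$ is large. The sample
covariance between $\uv$ and its orthogonal complement has norm about
$R\sqrt{d/m}$, an error that grows with $R$. But the top eigenvalue is about
$R^2$, so the fitted line tilts by only about $R^{-1}\sqrt{d/m}$. It therefore
misses the means by about $\sqrt{d/m}$, whatever the value of $R$.
\end{Example}

Let $c_0$ be a sufficiently large absolute constant, and set
\[
m=\Bigl\lceil\frac{c_0k^2}{\epsilon^4}\Bigl(d+\log\frac k\delta\Bigr)\Bigr\rceil,
\qquad
\eta=\frac{\epsilon}{6k^{3/2}},
\qquad
\gamma=\frac{\eta^{k^2}}{56\sqrt d},
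\qquad
M=\Bigl\lceil\frac1\gamma\log\frac1\delta\Bigr\rceil .
\]

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \textsc{Fit and guess}\\
\textbf{Input:} $k,\epsilon,\delta$, and independent samples from $\fv$: points
$\Xv(j)$ and pairs $(\Yv(j),\Yv'(j))$ for $j\in[m]$, and the $\ell$ further
points required by Lemma~\ref{lem:select}.
\begin{enumerate}
\item \textbf{Fit:} Find an $r$-dimensional affine subspace $A$ that minimizes
$\cost(A)=\sum_{j}\dist(\Xv(j),A)^2$. Let $\pi$ be the orthogonal projection
onto $A$.
\item \textbf{Guess:} Form a list $\cF$ of $M$ mixtures
$\sum_i\hat w_iN(\hat\bmu_i,\hat\sigma^2\II_d)$, each generated independently
as follows. Every choice is uniform and uses fresh randomness.
\begin{itemize}
\item Choose $(\hat w_1,\ldots,\hat w_k)$ from the probability simplex.
\item Choose $j\in[m]$, and then $\hat\sigma$ from
$\bigl(0,|Y_1(j)-Y'_1(j)|\bigr]$, where the subscript denotes the first
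coordinate.
\item For each $i\in[k]$, choose $j_i\in[m]$, and then $\hat\bmu_i$ from the
ball in $A$ with center $\pi(\Yv(j_i))$ and radius $3\sqrt k\,\hat\sigma$.
\end{itemize}
\item \textbf{Select:} Output the member $\hat\fv$ of $\cF$ given by
Lemma~\ref{lem:select}.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 is ordinary principal component analysis: $A$ passes through the average
of the $\Xv(j)$ and is parallel to the top $r$ eigenvectors of their covariance
matrix.

\subsection{Outline of correctness}

\textbf{Fitting:} The main lemma says that little is lost by moving the heavy
means onto $A$.

\begin{Lemma}[Appendix~\ref{app:fit}]\label{lem:fit}
With probability $\ge1-3\delta$,
\[
\sum_{i\ \mathrm{heavy}}w_i\norm{\bmu_i-\pi(\bmu_i)}^2\le\epsilon^2\sigma^2 .
\]
\end{Lemma}

\textbf{Guessing:} Call a guess \emph{good} if
\begin{equation}\label{eq:good}
\sum_i|\hat w_i-w_i|\le2\epsilon,\qquad
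1\le\frac{\hat\sigma}{\sigma}\le1+\frac{\epsilon}{\sqrt d},\qquad
\norm{\hat\bmu_i-\pi(\bmu_i)}\le\frac{\epsilon\sigma}{kw_i}
\ \text{ for all heavy }i.
\end{equation}
A projected sample from component $i$ is typically within $2\sqrt k\,\sigma$ of
$\pi(\bmu_i)$, so good guesses are not too rare.

\begin{Lemma}[Appendix~\ref{app:guess}]\label{lem:guess}
Fix $A$. With probability $\ge1-2\delta$, the pairs $(\Yv(j),\Yv'(j))$ are such
that, given them, each guess is good with probability $\ge\gamma$.
\end{Lemma}

\textbf{Selecting:} By the two lemmas, $\cF$ is likely to contain a mixture
close to $\fv$, and then Lemma~\ref{lem:select} finds one.

\begin{Theorem}[Appendix~\ref{app:main}]\label{thm:main}
For every mixture $\fv$ of the form~\eqref{eq:model}, \textsc{Fit and guess}
uses $\cO(m)=\cO\bigl(\frac{k^2}{\epsilon^4}(d+\log\frac k\delta)\bigr)$
samples and, with probability $\ge1-7\delta$, outputs a mixture $\hat\fv$ of
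the same form with $D(\fv,\hat\fv)\le32\epsilon$. Its running time is
\begin{equation}\label{eq:time}
\cO\Bigl(md^2+d^2\,\frac{k^4}{\epsilon^3}
\Bigl(\frac{36k^3}{\epsilon^2}\Bigr)^{k^2}\log^3\frac d\delta\Bigr).
\end{equation}
\end{Theorem}

The guarantee of~\cite[Theorem~8]{AJOS} follows by comparing the bounds.

\begin{Corollary}[Appendix~\ref{app:old}]\label{cor:old}
For some absolute constant $c$, given $n$ samples as in~\eqref{eq:oldn},
\textsc{Fit and guess} runs in time~\eqref{eq:oldt} and achieves
$D(\fv,\hat\fv)\le1000\epsilon$ with probability $\ge1-9\delta$.
\end{Corollary}

\appendix

\section{Useful tools}

\subsection{A bound on $\ell_1$ distance}
Let $s\ge1$. Pinsker's inequality $D^2\le2\,\mathrm{KL}$ and the formula for
the KL divergence between Gaussians give
$D\bigl(N(\bnu,s^2\II_d),N(\bmu,\II_d)\bigr)^2
\le\norm{\bnu-\bmu}^2+d(s^2-1-2\log s)$.
Since $\log s\ge(s-1)-(s-1)^2/2$, the last term is at most $2d(s-1)^2$. Hence
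\begin{equation}\label{eq:l1}
D\bigl(N(\bnu,s^2\II_d),N(\bmu,\II_d)\bigr)\le\norm{\bnu-\bmu}+2\sqrt d\,(s-1).
\end{equation}

\subsection{Concentration inequalities}

\begin{Fact}[Chernoff, Hoeffding]\label{fac:binom}
If $\tilde p$ is the frequency of an event of probability $p$ in $a$
independent trials, then $\Pr(\tilde p<p/2)\le e^{-ap/8}$ and
$\Pr(|\tilde p-p|>\epsilon)\le2e^{-2a\epsilon^2}$.
\end{Fact}

\begin{Fact}[{\cite{DS}; \cite[Corollary~5.35]{Ver}}]\label{fac:matrix}
Let $G$ be an $a\times b$ matrix of independent $N(0,1)$ entries, where
$a\ge b$, and let $t\ge0$. With probability $\ge1-2e^{-t^2/2}$, every unit
vector $\uv\in\RR^b$ satisfies $\bigl|\norm{G\uv}-\sqrt a\bigr|\le\sqrt b+t$.
\end{Fact}

\section{Selection from a set of candidate distributions}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Draw $\ell$ samples from each $\pv\in\cF$. Let $\tilde\pv$ be their empirical
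distribution, and $\tilde\fv$ that of the samples from $\fv$. With
$S_{\pv\qv}=\{\xv:\pv(\xv)>\qv(\xv)\}$, output a minimizer of
\[
\score(\pv)=\max_{\qv\in\cF}
\bigl|\tilde\pv(S_{\pv\qv})-\tilde\fv(S_{\pv\qv})\bigr| .
\]
This takes time $\cO(M^2\ell T)$. By Fact~\ref{fac:binom}, all $2M^2$
frequencies involved are within $\epsilon$ of their expectations, except with
probability $4M^2e^{-2\ell\epsilon^2}\le\delta$. Assume that they are.

Let $\pv$ be the output, $\qv$ the member of $\cF$ closest to $\fv$, and
$S=S_{\pv\qv}$. On any set, $\fv$ and $\qv$ differ by at most
$\frac12D(\fv,\qv)$. Therefore
$\score(\pv)\le\score(\qv)\le\frac12D(\fv,\qv)+2\epsilon$, and
\[
\tfrac12D(\pv,\qv)=\bigl(\pv(S)-\fv(S)\bigr)+\bigl(\fv(S)-\qv(S)\bigr)
\le\score(\pv)+2\epsilon+\tfrac12D(\fv,\qv)\le D(\fv,\qv)+4\epsilon .
\]
The triangle inequality gives $D(\fv,\pv)\le3D(\fv,\qv)+8\epsilon$.
\end{proof}

\section{Proofs for $k$ spherical Gaussians}
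Rescaling the data rescales $A$ and the guesses and preserves $\ell_1$
distances, so in the analysis we take $\sigma=1$. Put
$t=\sqrt{2\log(2/\delta)}$ and $\tau=\sqrt d+t$. For $c_0$ large enough,
\begin{equation}\label{eq:m}
\sqrt m\ge\frac{48k\tau}{\epsilon^2}
\qquad\text{and}\qquad
m\ge\frac{56k}{\epsilon}\log\frac k\delta .
\end{equation}
The second inequality and Fact~\ref{fac:binom} imply:
\begin{itemize}
\item[$(*)$] An event of probability $p\ge\epsilon/(7k)$ occurs in at least
$mp/2$ of $m$ independent trials, except with probability at most $\delta/k$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}
Write $\Xv(j)=\bmu_{z_j}+\gv_j$, where $z_j$ is the component of the $j$th
sample, and condition on the $z_j$. The $m\times d$ matrix $G$ with rows
$\gv_j$ has independent $N(0,1)$ entries. Let $m_i$ be the number of samples
from component $i$. For each $i$ with $m_i>0$, let
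$\hv_i=m_i^{-1/2}\sum_{j:z_j=i}\gv_j$. The concatenation $\hv$ of these vectors
is a standard Gaussian vector of dimension at most $kd$. Apply
Fact~\ref{fac:matrix} to $G$ and to the one-column matrix $\hv$. With
probability $\ge1-2\delta$,
\begin{equation}\label{eq:noise}
\bigl|\norm{G\uv}-\sqrt m\bigr|\le\tau\ \text{ for all unit }\uv,
\qquad
\norm{\hv}\le\sqrt{kd}+1+t\le2\sqrt k\,\tau .
\end{equation}

Let $B$ be any $r$-dimensional affine subspace, with orthonormal directions
$\uv_1,\ldots,\uv_r$. Let $\ev_i$ be $\bmu_i$ minus its projection onto $B$.
Then $\Xv(j)$ minus its projection onto $B$ is
$\ev_{z_j}+\gv_j-\sum_s\langle\gv_j,\uv_s\rangle\uv_s$. Every $\ev_i$ is
orthogonal to every $\uv_s$, so taking squared norms and summing over $j$ gives
\begin{equation}\label{eq:cost}
\cost(B)=\sum_i m_i\norm{\ev_i}^2
+2\sum_{i:m_i>0}\langle\sqrt{m_i}\,\ev_i,\hv_i\rangle
+\sum_{j=1}^m\norm{\gv_j}^2-\sum_{s=1}^r\norm{G\uv_s}^2 .
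\end{equation}

We compare $B=A$ with $B=A^*$, an $r$-dimensional affine subspace containing
all the means.
\begin{itemize}
\item For $A^*$ the first two terms vanish. For $A$ the first is
$\Delta^2=\sum_im_i\norm{\bmu_i-\pi(\bmu_i)}^2$, and by Cauchy--Schwarz the
second is at least $-2\Delta\norm{\hv}$.
\item The third term is the same for both.
\item By~\eqref{eq:noise} and $\tau\le\sqrt m$, the fourth terms differ by at
most $r\bigl((\sqrt m+\tau)^2-(\sqrt m-\tau)^2\bigr)\le4k\tau\sqrt m$.
\end{itemize}
Since $\cost(A)\le\cost(A^*)$,
\begin{equation}\label{eq:basic}
\Delta^2\le2\Delta\norm{\hv}+4k\tau\sqrt m
\le\tfrac12\Delta^2+2\norm{\hv}^2+4k\tau\sqrt m .
\end{equation}
By~\eqref{eq:noise} and~\eqref{eq:m}, it follows that
\[
\Delta^2\le16k\tau^2+8k\tau\sqrt m\le24k\tau\sqrt m\le m\epsilon^2/2 .
\]
Finally, by $(*)$, with probability $\ge1-\delta$ over the $z_j$ we have
$m_i\ge mw_i/2$ for all heavy $i$. The sum in the lemma is then at most
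$2\Delta^2/m\le\epsilon^2$. \qed

\begin{Remark}\label{rem:approx}
An exact minimizer is not needed. By~\eqref{eq:noise} and~\eqref{eq:cost},
$\cost(A^*)\le\sum_j\norm{\gv_j}^2\le4md$. Minimizing the cost to within a
factor $1+\epsilon^2/(4d)$ thus adds at most $m\epsilon^2$ to the right side
of~\eqref{eq:basic}, and the lemma holds with $5\epsilon^2$ in place of
$\epsilon^2$.
\end{Remark}

\subsection{Proof of Lemma~\ref{lem:guess}}\label{app:guess}
Two independent samples $\Yv,\Yv'$ come from the same component with
probability $\sum_iw_i^2\ge1/k$, and in that case $Y_1-Y_1'\sim N(0,2)$. Since
$\Pr(2\le|N(0,2)|\le4)=0.152\ldots>1/7$,
\[
\Pr\bigl(2\le|Y_1-Y_1'|\le4\bigr)\ge\frac1{7k}.
\]
If $\Yv$ comes from component $i$, then $\norm{\pi(\Yv)-\pi(\bmu_i)}^2$ has
expectation $r\le k$. By Markov's inequality,
\[
\Pr\bigl(\norm{\pi(\Yv)-\pi(\bmu_i)}\le2\sqrt k\bigr)\ge\frac{w_i}2 .
\]
By $(*)$, except with probability $(k+1)\delta/k\le2\delta$, the first event
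holds for at least a $1/(14k)$ fraction of the $m$ pairs, and for every heavy
$i$ the second holds for at least a $w_i/4$ fraction. Fix such pairs, and
consider the three conditions in~\eqref{eq:good}.

\textbf{Weights:} Shrink the simplex by the factor $\epsilon$ toward
$(w_1,\ldots,w_k)$. The image lies in the simplex, and all its points satisfy
the first condition. That condition therefore has probability
$\ge\epsilon^{k-1}$.

\textbf{Variance:} With probability $\ge1/(14k)$, the interval from which
$\hat\sigma$ is drawn has length between $2$ and $4$, and so contains
$[1,1+\epsilon/\sqrt d]$. The second condition therefore has probability
$\ge\epsilon/(56k\sqrt d)$.

\textbf{Means:} Fix a value of $\hat\sigma$ that satisfies the second
condition, so $1\le\hat\sigma\le2$. Let $i$ be heavy, so
$\rho_i=\epsilon/(kw_i)\le1$. With probability $\ge w_i/4$, the ball from which
$\hat\bmu_i$ is drawn has its center within $2\sqrt k$ of $\pi(\bmu_i)$. Its
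radius is between $3\sqrt k$ and $6\sqrt k$, so it then contains the ball in
$A$ of radius $\rho_i$ around $\pi(\bmu_i)$. Comparing volumes in dimension
$r\le k-1$, the third condition holds for $i$ with probability at least
\[
\frac{w_i}4\Bigl(\frac{\rho_i}{6\sqrt k}\Bigr)^{k-1}
=\frac{w_i^{2-k}\,\eta^{k-1}}4\ge\frac{\eta^{k-1}}4 .
\]
The last step also holds for $k=1$, since then $w_1=1$.

The weights are independent of the other choices, and the means are independent
given $\hat\sigma$. Hence a guess is good with probability at least
\[
\epsilon^{k-1}\cdot\frac{\epsilon}{56k\sqrt d}\cdot
\Bigl(\frac{\eta^{k-1}}4\Bigr)^k
=\frac{\epsilon^k}{k4^k}\cdot\frac{\eta^{k^2-k}}{56\sqrt d}\ge\gamma,
\]
because $\epsilon^k/(k4^k)\ge\eta^k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Error:} The conclusions of Lemmas~\ref{lem:fit} and~\ref{lem:guess}
both hold with probability $\ge1-5\delta$. Given them, $\cF$ contains a good
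guess $\qv$ except with probability $(1-\gamma)^M\le\delta$. Replacing the
weights of $\qv$ by the true weights moves it by at most $2\epsilon$. After
that, the components that are not heavy contribute at most $2\epsilon$ to the
distance from $\fv$. By~\eqref{eq:l1} and~\eqref{eq:good},
\[
D(\fv,\qv)\le4\epsilon+\sum_{i\ \mathrm{heavy}}w_i
\Bigl(\norm{\bmu_i-\pi(\bmu_i)}+\frac{\epsilon}{kw_i}+2\epsilon\Bigr)
\le4\epsilon+\epsilon+\epsilon+2\epsilon=8\epsilon,
\]
where the first term in the sum is bounded by Cauchy--Schwarz and
Lemma~\ref{lem:fit}. The last $\ell$ samples are independent of $\cF$, so
Lemma~\ref{lem:select} gives $D(\fv,\hat\fv)\le32\epsilon$. The total failure
probability is at most $7\delta$.

\textbf{Samples:} Let $L=\log(d/\delta)\ge1$. The algorithm uses $3m+\ell$
samples, and
\[
\ell=\cO\bigl(\epsilon^{-2}(k^2\log(2k/\epsilon)+L)\bigr)=\cO(m).
\]

\textbf{Time:} The three steps take time $\cO(md^2)$, $\cO(Mk^2d)$, and
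$\cO(M^2\ell kd)$. Substituting
$M^2=\cO\bigl(dL^2(36k^3/\epsilon^2)^{k^2}\bigr)$ and
$\ell=\cO(k^3L/\epsilon^3)$ gives~\eqref{eq:time}. \qed

\subsection{Proof of Corollary~\ref{cor:old}}\label{app:old}
Again let $L=\log(d/\delta)$. Since $d+\log(k/\delta)\le3dkL$,
condition~\eqref{eq:oldn} with $c$ large supplies the samples that
Theorem~\ref{thm:main} needs, and the rest are ignored. It remains to compare
the running times.

The first term of~\eqref{eq:time} is at most $n^2d$, because $d\le m\le n$. For
$k=1$, the second term is $\cO(d^2L^3/\epsilon^5)=\cO(n^2)$. For $k\ge2$, we
have $k^4\le k^{k^2}$ and $(L/\epsilon)^3\le(L/\epsilon)^{k^2}$. Also
$36^{k^2}=\cO(k^{3k^2})$, because $k^3\ge36$ once $k\ge4$. The second term is
therefore $\cO\bigl(d^2(k^7L/\epsilon^3)^{k^2}\bigr)$, as
in~\eqref{eq:oldt}. \qed

\end{document}
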